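# ON THE NECESSARY AND SUFFICIENT DENSITY FOR SPECTRUM-BLIND NONUNIFORM SAMPLING IN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A length-$N$ sequence with about $\Omega N$ spectral lines at unknown frequencies can be recovered from noiseless nonuniform samples at any density above $\Omega$. For noisy samples, Gastpar and Bresler gave a necessary condition on the density at which the lines can be located with a prescribed error probability. We determine the limit of this density as $N\to\infty$ in their model: a uniformly random support of known size, Gaussian amplitudes, and white Gaussian noise. Suppose the signal-to-noise ratio is asymptotic to $bN\ln N$, with $0<b<\infty$, and the density tends to $\rho>\Omega$. Then the number of missed lines can be made asymptotically Poisson with mean $\Omega(1-\Omega)/(b(\rho-\Omega))$, and no nonadaptive linear measurement of the same size and energy does better. Every sampling pattern of coherence at most $(\ln N)^{-9}$ attains this law. Patterns whose coherence stays away from zero do not, and the exponent 9 cannot be lowered below $1/2$.

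## 1. INTRODUCTION

The sampling density of a multiband signal cannot be smaller than its spectral occupancy $\Omega$ [1]. Without noise, suitable nonuniform patterns approach this density even when the receiver does not know which frequencies are occupied [2]. Gastpar and Bresler [3] asked what density $\rho$ is needed to identify the spectral support from noisy samples with error probability $P_e$. They obtained a necessary condition from Fano's inequality, and noted that the design of optimal patterns was unresolved. Their condition is satisfied by every fixed $\rho>\Omega$ once the signal-to-noise ratio (SNR) $\beta$ is large enough, whatever the length $N$.

Later work showed that exact support recovery needs an unbounded SNR [4, 5]. For matrices with independent Gaussian entries, necessary and sufficient conditions are known up to constants in terms of the smallest amplitude [6, 7], and sharp constants are known in several regimes of sublinear sparsity [8, 9]. The closest result for linear sparsity is that of Fletcher, Rangan and Goyal [10]. They exchange one true index for a false one to obtain an explicit necessary condition for least squares with Gaussian matrices. Recovery with a positive fraction of errors is studied in [11] and, for randomly sampled Fourier matrices among others, in [12], partly by the replica method. For deterministic Fourier patterns, the threshold of noiseless basis pursuit was recently found in [13]; it lies strictly above $\Omega$. To our knowledge, the limiting error probability in the problem of [3] has not been determined.

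In this paper, we determine it in the statistical model of [3], for fixed $\Omega,P_e\in(0,1)$. If $\beta/(N\ln N)\to b$, the smallest density that achieves $P_e$ converges to

$$\rho^*=\Omega+\frac{\Omega(1-\Omega)}{b\,\ln\frac1{1-P_e}},\tag{1}$$

provided this number is below one. If it is above one, no pattern suffices. The necessary condition (Theorem 1) covers all nonadaptive linear measurements with the energy of the samples. The sufficient condition (Theorem 2) covers every deterministic pattern of coherence at most $(\ln N)^{-9}$, and gives the limit law of the number of errors. Theorem 3 shows that vanishing coherence is necessary for optimality, but not sufficient. The main difficulty is that patterns with such weak incoherence can have very short linear dependencies among their columns, so a restricted isometry argument is unavailable. We count the approximate dependencies instead.

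Several ingredients come from elsewhere. The factor $(1-\Omega)/(\rho-\Omega)$ is the noise gain of the MANOVA law, which Haikin, Zamir and Gavish observed for random subsets of structured frames [14]; see [15] for limit theorems. Their Welch bound with erasures [16] compares moments up to order four, whereas we apply Welch's argument [17] once for every line. Lemma 1 uses a standard change of measure, as in [18]. Lemma 3 is a martingale argument in the spirit of [19], and tracks the $\ell_4$ norm that appears in [13]. Lemma 4 combines Maurey's empirical method [20] with the container idea of Kleitman and Winston [21].

Our decoder is an exhaustive search. For suitable periodic patterns it runs in quasi-polynomial time, but we do not give a polynomial-time decoder. When $b=\infty$, we show that the redundancy $\rho-\Omega$ can tend to zero, but do not find its rate. As in [3], quantization is modeled by Gaussian noise.

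## 2. NONUNIFORM SAMPLING

Let $X\in\mathbb C^N$ be the unitary discrete Fourier transform (DFT) of the sequence. Its support $K$ is uniform among the $q$-element subsets of $\mathbb Z_N$. Given $K$, the entries $X_k$, $k\in K$, are independent $\mathcal N_c(0,\beta)$. A sampling pattern is a set $\underline c\subset\mathbb Z_N$ of $p$ instants, and $A$ consists of the corresponding rows of the inverse DFT matrix. The receiver observes

$$y=AX+z,\qquad z\sim\mathcal N_c(0,I_p),\tag{2}$$

with $z$ independent of $X$. A decoder, possibly randomized, outputs a $q$-element set $\hat K$. It misses $|K\setminus\hat K|$ lines. Increasing $\beta$ cannot hurt an optimal decoder, because the receiver can add noise and rescale.

We write $a_j$ for column $j$ of $A$, and $A_T$ for the columns indexed by $T$. For a sampling pattern, $AA^H=I$, $\|a_j\|^2=p/N$, and $A^HA$ is circulant. The *coherence* of the pattern is

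$$\mu=\max_{i\ne j}|a_i^Ha_j|=\max_{d\neq0}\Big|\frac1N\sum_{n\in\underline c}e^{2\pi\mathrm i nd/N}\Big|.$$

By Hoeffding's inequality for sampling without replacement, patterns with $\mu=O(\sqrt{\ln N/N})$ exist for all $N$ and $p$. For an explicit example, let $N$ be prime with primitive root $w$, and take $\underline c=\{w^t:0\le t<p\}$ with $p<N$. The classical bound on incomplete Gauss sums gives $\mu=O(\ln N/\sqrt N)$ [22].

A pattern has period $L$, a divisor of $N$, if it is obtained by repeating a pattern on $\mathbb Z_L$. The two patterns have the same coherence. The frequencies then split into *blocks* of size $L$, the residue classes modulo $N/L$, and columns in different blocks are orthogonal.

Throughout, $N\to\infty$ along any sequence, $\ell=\ln N$, and

$$\frac qN\to\Omega\in(0,1),\qquad \frac pN\to\rho\in[0,1],\qquad\frac{\beta}{N\ell}\to b\in[0,\infty].\tag{3}$$

When $\rho>\Omega$ and $0<b<\infty$, we put

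$$g=\frac{p-q}{N-q},\qquad\lambda=\lim\frac{q\ell}{g\beta}=\frac{\Omega(1-\Omega)}{b(\rho-\Omega)}.\tag{4}$$

Let $F_h(\lambda)$ be the probability that a Poisson variable of mean $\lambda$ is at most $h$. Positive constants $c,C$ depend only on $\Omega,\rho,b$ and may change from line to line. Terms $o(\cdot)$ may also depend on fixed auxiliary parameters. We write "w.h.p." for "with probability tending to one."

## 3. NECESSARY SAMPLING DENSITY

In this section, $A$ is any $p\times N$ matrix with $\|A\|_F^2\le p$. This includes repeated samples and samples off the time grid. Define

$$\Sigma_T=I+\beta A_TA_T^H,\qquad\gamma_j(T)=a_j^H\Sigma_T^{-1}a_j.$$

The number $\gamma_j(T)$ is the gain of line $j$ against the noise and the lines in $T$. It decreases as $T$ grows.

### 3.1. Hidden lines

First, we show that lines with too little received energy are missed. Fix $\delta\in(0,1)$, $M>0$ and an integer $h\ge0$. For $k\in K$, let

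$$\pi_k=\min\Big\{\frac{(1-\delta)\ell}{\beta\gamma_k(K\setminus k)},\ \frac MN\Big\},$$

and call $k$ *hidden* if $|X_k|^2\le\beta\pi_k$. Given $K$, these events are independent, with probabilities $1-e^{-\pi_k}$. The indicator of each can be coupled to a Poisson variable of mean $\pi_k$ so that they differ with probability at most $\pi_k^2$. Hence, given $K$, there are at most $h$ hidden lines with probability at most $F_h(\sum_k\pi_k)+M^2/N$.

Choose $k$ uniformly from $K$ and put $T=K\setminus k$. Given $T$, the index $k$ is uniform on $T^c$. Given also $k$ and $X_k=s$, the law of $y$ is $\mathcal N_c(a_ks,\Sigma_T)$. Its log-likelihood ratio against $P_T=\mathcal N_c(0,\Sigma_T)$ has mean $\gamma_k(T)|s|^2$ and variance twice that. If $k$ is hidden, Chebyshev's inequality shows that this ratio exceeds $(1-\delta/2)\ell$ with probability at most $8/(\delta^2\ell)$. For hidden $k$, the event

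$$\mathcal D_k=\{k\in\hat K,\ |\hat K\setminus T|\le h+1\}$$

therefore has conditional probability at most $8/(\delta^2\ell)+N^{1-\delta/2}P_T(\mathcal D_k)$.

At most $h+1$ of the events $\mathcal D_k$, $k\notin T$, occur together. Also, given $T$ and $k$, the line is hidden with probability at most $M/N$. By a union bound over the $q$ lines, the probability that $|K\setminus\hat K|\le h$ and $\hat K$ contains a hidden line is at most

$$\frac{qM}N\Big(\frac8{\delta^2\ell}+\frac{(h+1)N^{1-\delta/2}}{N-q+1}\Big).$$

If $|K\setminus\hat K|\le h$ and $\hat K$ contains no hidden line, there are at most $h$ hidden lines. We have shown the following.

**Lemma 1 (Hidden Lines).** *For fixed $\delta$ and $h$, and bounded $M$, every decoder satisfies*

$$P(|K\setminus\hat K|\le h)\le E\,F_h\Big(\sum_{k\in K}\pi_k\Big)+o(1),$$

*uniformly in $A$ and $\beta$.*

### 3.2. The gains

Second, we bound the gains, assuming $\rho>\Omega$ and $\beta\to\infty$. Fix $\eta\in(0,1)$ and let

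$$\Psi=\frac1q\sum_{k\in K}\frac1{\gamma_k(K\setminus k)+\eta}.$$

Reveal $K$ in random order $k_0,\dots,k_{q-1}$, and let $K_t$ consist of the first $t$ elements. At step $t$, write $n=N-t$, $\Sigma=\Sigma_{K_t}$ and $\gamma_j=\gamma_j(K_t)$. Let $\Psi_t$ and $\Lambda_t$ be the averages over $j\notin K_t$ of $(\gamma_j+\eta)^{-1}$ and $\ln(\gamma_j+\eta)$, respectively.

The variable $\psi_t=(\gamma_{k_t}+\eta)^{-1}$ has conditional mean $\Psi_t$. It is at most the term of $k_t$ in $q\Psi$, since $K_t\subset K\setminus k_t$. Thus $\sum_t\psi_t\le q\Psi$, and Azuma's inequality gives, w.h.p.,

$$\sum_{t<q}\Psi_t\le q\Psi+o(N),\qquad\min_{q-\lceil\sqrt N\rceil\le t<q}\Psi_t\le\Psi+o(1).\tag{5}$$

For the second bound, we apply Azuma's inequality to the last $\lceil\sqrt N\rceil$ steps. Given $K$, these steps select a uniform sample from $K$, on which the average of the bounded terms defining $\Psi$ is $\Psi+o(1)$ w.h.p.

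We now follow one step. Put

$$v_j=\frac{\Sigma^{-1/2}a_j}{\sqrt{\gamma_j+\eta}},\qquad\Phi=\sum_{j\notin K_t}v_jv_j^H,\qquad w_j=v_j^H(\Phi+\eta I)^{-1}v_j.$$

For large $N$ we have $1/\beta\le\eta$. If $k_t=k$, the Sherman–Morrison formula gives

$$\gamma_j(K_{t+1})+\eta\le(\gamma_j+\eta)(1-|v_j^Hv_k|^2).\tag{6}$$

By Cauchy–Schwarz, $\|v_k\|^4\le w_k\,v_k^H(\Phi+\eta I)v_k$. Since $\|v_k\|\le1$, it follows that

$$\sum_{j\notin K_t,\ j\ne k}|v_j^Hv_k|^2\ge D_k:=\frac{\|v_k\|^4}{w_k+\eta}-1-\eta.$$

Taking logarithms in (6) and averaging,

$$\Lambda_{t+1}-\Lambda_t\le\frac{\Lambda_t-\ln(\gamma_k+\eta)-D_k}{n-1}.\tag{7}$$

For fixed $\eta$, the right side is $O(\ell/N)$. Its conditional mean is $-\bar D_t/(n-1)$, where $\bar D_t$ is the average of $D_k$ over $k\notin K_t$. The average of $\|v_k\|^2$ is $1-\eta\Psi_t$, so Cauchy–Schwarz gives

$$\bar D_t\ge\frac{(1-\eta\Psi_t)^2}{\bar w+\eta}-1-\eta,\qquad\bar w=\frac1n\operatorname{tr}\,\Phi(\Phi+\eta I)^{-1}.\tag{8}$$

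To bound $\bar w$, let $s$ be the number of eigenvalues of $G=A_{K_t}^HA_{K_t}$ that are at most $\beta^{-1/2}$. We have

$$\det(G+\beta^{-1}I)=\prod_{i<t}\big(\gamma_{k_i}(K_i)+\beta^{-1}\big).$$

At most $2\eta\sum_i\psi_i\le2\eta N\Psi$ of these gains are below $\eta$. Using $\operatorname{tr}G\le N$ for the upper bound, we get

$$-2\eta N\Psi\ln\beta-N\ln\frac1\eta\le\ln\det(G+\beta^{-1}I)\le-\frac s2\ln\beta+2N.$$

Hence $s\le4\eta N\Psi+o(N)$.

On an invariant subspace of dimension $t-s$, we have $\Sigma^{-1}\preceq\beta^{-1/2}I$. The trace of $\Phi$ over that subspace is at most $\beta^{-1/2}N/\eta=o(N)$. We bound $\Phi(\Phi+\eta I)^{-1}$ by $\Phi/\eta$ there, and by $I$ on the orthogonal complement. This gives $n\bar w\le p-t+s+o(N)$.

On the event $\Psi\le2/g$, inequality (8) now yields

$$\bar D_t\ge\frac{N-t}{p-t}-1-C\eta(1+\Psi_t).$$

Jensen's inequality gives $\Lambda_0\le\ln(p/N+\eta)$. Sum (7), and use Azuma's inequality and the first bound in (5). On the same event, w.h.p., every $t$ in the last $\lceil\sqrt N\rceil$ steps satisfies

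$$\Lambda_t\le\ln\frac pN-\sum_{i<t}\Big(\frac1{p-i}-\frac1{N-i}\Big)+C\eta+o(1)=\ln g+C\eta+o(1).\tag{9}$$

Since $\Psi_t\ge e^{-\Lambda_t}$, the second bound in (5) gives $\Psi\ge(1-C\eta)/g$. This is also true when $\Psi>2/g$.

The bound improves if $A$ is a sampling pattern with $\mu\ge\mu_0>0$. Choose $d\ne0$ such that $|a_{k+d}^Ha_k|\ge\mu_0$ for all $k$. Because $\ln(1-x)\le-x-x^2/2$, we may add $\frac12|v_{k+d}^Hv_k|^4$ to $D_k$ in (7) whenever $k+d\notin K_t$.

The matrix $A^H(I-\Sigma^{-1})A$ is positive semidefinite with trace at most $t$. The moduli of its entries $(k+d,k)$ therefore sum to at most $t$. If $t\le\min\{\mu_0N/16,q/2\}$, at least $3N/4$ indices $k$ satisfy $k,k+d\notin K_t$ and $|a_{k+d}^H\Sigma^{-1}a_k|\ge\mu_0/2$. For these indices, $|v_{k+d}^Hv_k|\ge\mu_0/4$. Summing over these steps lowers (9) by a positive constant that does not depend on $\eta$. Together, the two arguments establish the next lemma.

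**Lemma 2 (Gains).** *Let $\rho>\Omega$, $\beta\to\infty$ and $\|A\|_F^2\le p$. For every fixed $\eta\in(0,1)$, w.h.p. $\Psi\ge(1-C\eta)/g$. For sampling patterns with $\mu\ge\mu_0>0$, the right side may be multiplied by a constant $\kappa>1$ that does not depend on $\eta$.*

### 3.3. The necessary condition

Last, we combine the two lemmas. Let $\rho>\Omega$ and $0<b<\infty$. Take $M=N\ell/(\eta\beta)$, which is bounded. Then w.h.p.

$$\sum_{k\in K}\pi_k\ge(1-\delta)\frac{q\ell}\beta\Psi\ge(1-\delta)(1-C\eta)\lambda-o(1).\tag{10}$$

Apply Lemma 1, and let $\delta,\eta\to0$ after $N\to\infty$. The resulting bound is $F_h(\lambda)$.

If $b=0$, or if $\rho\le\Omega$ and $b<\infty$, we may raise $\beta$ and append zero rows to $A$ as needed. This reduces to the preceding case with $\lambda$ arbitrarily large.

If $\rho<\Omega$ and $\beta$ is arbitrary, we use

$$\sum_{k\in K}\frac{\beta\gamma_k(K\setminus k)}{1+\beta\gamma_k(K\setminus k)}=\operatorname{tr}(I-\Sigma_K^{-1})\le p.$$

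At least $cN$ lines thus have $\beta\gamma_k(K\setminus k)\le C$. For each fixed $M$ and all large $N$, this gives $\sum_k\pi_k\ge cM$. Letting $M\to\infty$ completes the proof of our first theorem.

**Theorem 1 (Necessary Condition).** *Assume (2) and (3), where $A$ is any matrix with $\|A\|_F^2\le p$. If $\rho>\Omega$ and $0<b<\infty$, then every decoder satisfies, for each fixed $h\ge0$,*

$$\limsup P(|K\setminus\hat K|\le h)\le F_h(\lambda).$$

*The probability tends to zero if $\rho<\Omega$, if $b=0$, or if $\rho=\Omega$ and $b<\infty$.*

## 4. SUFFICIENT SAMPLING DENSITY

In this section, $A$ is a sampling pattern with $\mu\le\ell^{-9}$, and we assume $\rho>\Omega$ and $0<b<\infty$. Let $\Pi_T$ be the orthogonal projection onto the range of $A_T$, and let $\Pi_T^\perp=I-\Pi_T$. Define

$$Q_T=A^H\Pi_T^\perp A,\qquad\Gamma_T=(A_T^HA_T)^{-1},\qquad B_T=\Gamma_TA_T^HA_{T^c},$$

the last two when $A_T$ has independent columns. Since $AA^H=I$, the map $\Pi\mapsto A^H\Pi A$ takes orthogonal projections to orthogonal projections of the same rank. In particular, $Q_T$ is a projection. Its rows and columns indexed by $T$ vanish.

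Put $\nu=\ell^{-4}$. We call a $q$-element set $T$ *regular* if $A_T$ has independent columns and all entries of

$$(Q_T)_{T^cT^c}-gI,\qquad\Gamma_T-g^{-1}I,\qquad B_T$$

have modulus at most $\nu$. The decoder minimizes the residual over regular sets:

$$\hat K=\arg\min_{T\ \mathrm{regular}}\|\Pi_T^\perp y\|.\tag{11}$$

It does not need to know $\beta$.

### 4.1. Regular supports

We first show that almost every support is regular. Reveal $K$ in random order as before, and put $g_t=(p-t)/(N-t)\ge g$ and $n=N-t$. Let $Q$ be the restriction of $Q_{K_t}$ to $K_t^c$, and let $E=Q-g_tI$. Then $\|E\|\le1$ and

$$E^2=(1-2g_t)E+g_t(1-g_t)I.\tag{12}$$

Set $r=\ell^{-18}$, and let $R_t$ be the larger of $r$ and $\max_i\sum_j|E_{ij}|^4$. Since $\sum_j|E_{ij}|^4\le\mu^2$ at $t=0$, we have $R_0=r$. Stop the process when $R_t>C_*r$, where the constant $C_*$ will be chosen below. Before stopping, $Q_{kk}\ge g/2$ for all $k\notin K_t$, so each new column is independent of the earlier ones.

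If $k_t=k$, the surviving entries of $E$ change by

$$\Delta_{ij}=-\frac{E_{ik}E_{kj}}{Q_{kk}}+\delta_{ij}\frac{1-g_t}{n-1}.$$

Use this formula to define $\Delta_{ij}$ for all $i,j\notin K_t$. By (12), its average over $k$ is

$$-\frac1n\Big(\frac{1-2g_t}{g_t}E+EHE\Big)+\frac{1-g_t}{n(n-1)}I,\qquad H=\operatorname{diag}\Big(\frac1{Q_{kk}}-\frac1{g_t}\Big).$$

Write $R=R_t$. Since $\|H\|\le CR^{1/4}$, every row of this average has $\ell_4$ norm at most $CR^{1/4}/N$.

Fix a row $i$ and put $x_j=|E_{ij}|^2\overline{E_{ij}}$. Deleting row and column $k$ can only decrease the sum $\sum_j|E_{ij}|^4$. Expanding the fourth power, we find that this sum increases by at most

$$Y=4\operatorname{Re}\sum_jx_j\Delta_{ij}+C\big(|E_{ik}|^2R+N^{-2}\big).$$

Once $i$ has been selected, we set its sum and its later $Y$ to zero.

Hölder's inequality and $\sum_k|E_{ik}|^2\le1$ show that the conditional mean of $Y$ is at most $CR/N$. Moreover, $\|Ex\|_\infty\le R$ and $\|Ex\|_2\le\|x\|_2\le R^{3/4}$. Hence

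$$\sum_k|E_{ik}|^2|(Ex)_k|^2\le R^{1/2}\|Ex\|_\infty\|Ex\|_2\le R^{9/4}.$$

Because $|\sum_jx_j\Delta_{ij}|\le C|E_{ik}||(Ex)_k|+C/N$, it follows that $|Y|\le CR^{5/4}$ and that the conditional second moment of $Y$ is at most $CR^{9/4}/N$. None of these constants depends on $C_*$.

Freedman's inequality [23] states that a martingale starting at zero, with increments bounded by $a$ and total conditional variance at most $V$, ever reaches $u>0$ with probability at most $\exp(-u^2/(2V+2au))$. Apply it with $u=r$ to the stopped sum of the centered variables $Y$, for each row. Outside an event of probability $N\exp(-cr^{-1/4})$, we obtain

$$R_t\le2r+\frac CN\sum_{t'<t}R_{t'}$$

up to and including the stopping time. Gronwall's inequality gives $R_t\le2e^Cr$. With $C_*=3e^C$, the process therefore does not stop.

Consequently, for a uniform set of any given size $t\le q$, all entries of $E$ are $O(\ell^{-9/2})$, except with probability $N\exp(-c\ell^{9/2})$. By a union bound, this holds simultaneously for $K$ and all sets obtained by deleting one or two of its elements, at the cost of a factor $N^2$.

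The Schur complement formula now controls the other two matrices. The restriction of $\Gamma_K$ to $\{k,k'\}$ is the inverse of the corresponding restriction of $Q_{K\setminus\{k,k'\}}$. Also,

$$(B_K)_{kj}=\frac{(Q_{K\setminus k})_{kj}}{(Q_{K\setminus k})_{kk}}.$$

Since $\ell^{-9/2}=o(\nu)$, we arrive at the following.

**Lemma 3 (Regularity).** *If $\mu\le\ell^{-9}$ and $\rho>\Omega$, then for large $N$ a uniform $q$-element set is regular with probability at least $1-e^{-\ell^3}$.*

### 4.2. Counting approximate dependencies

Let $m\ge\ell^3$, and let $V$ be a set of size $q-m$ contained in some regular set $T_0$. Consider all vectors $x$ supported on $V^c$ with

$$|\operatorname{supp}x|\le2m,\qquad\|x\|_\infty\le N^2,\qquad x^HQ_Vx\le24m\ell.\tag{13}$$

We will show that the set $U(x)=\{j:|x_j|>\ell\}$ has few possible values, by giving it a short description.

Let $s=O(\ell)$ be the least integer with $2^s\ell\ge N^2$. For $0\le i<s$, put

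$$\tau_i=2^{s-i}\ell,\qquad U_i=\{j:\tau_i/2<|x_j|\le\tau_i\}.$$

We describe $U_0,U_1,\dots$ in order. Suppose that $U_{<i}=U_0\cup\dots\cup U_{i-1}$ is known. Write $\tau=\tau_i$ and $Q=Q_{V\cup U_{<i}}$, and let $x'$ be $x$ with its entries on $U_{<i}$ set to zero. Then $\|x'\|_\infty\le\tau$ and

$$\|Qx'\|^2=x^HQx\le x^HQ_Vx\le24m\ell.\tag{14}$$

We divide $U_i$ into three classes.

*First, consider rows that are not nearly diagonal.* Let $\mathcal B_i$ consist of the indices $j\notin V\cup U_{<i}$ for which $Q_{jj}<g-2\nu$, or $|Q_{jj'}|>2\nu$ for some $j'\ne j$. This set is determined by the known data. The matrices $Q_V-Q_{T_0}$ and $Q_V-Q$ are projections of ranks at most $m$ and $2m$, so $\|Q-Q_{T_0}\|_F^2\le3m$. By regularity of $T_0$, each $j\in\mathcal B_i\setminus T_0$ contributes more than $\nu^2$ to this squared norm. Hence

$$|\mathcal B_i|\le m+3m/\nu^2\le4m\ell^8.$$

*Second, consider indices with a large residual.* Call $j\in U_i$ exceptional if $|(Qx')_j|>g\tau/8$. By (14), there are at most $Cm\ell/\tau_i^2$ such indices. Their total number over all $i$ is at most $Cm/\ell$.

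*Last, consider the remaining indices of $U_i$.* Let $O$ be $Q$ with its diagonal set to zero, so that $\|O\|\le1$. For each remaining $j$,

$$|(Ox')_j|\ge(g-2\nu)\tau/2-g\tau/8\ge g\tau/4.\tag{15}$$

We detect these indices using a sparse random version of $x'$.

The moduli of the real and imaginary parts of $x'$ sum to at most $3m\tau$. Thus $x'$ is the mean of a random vector taking values among the $4N+1$ atoms

$$0,\qquad\pm3m\tau e_u,\qquad\pm3\mathrm i\,m\tau e_u\qquad(u\in\mathbb Z_N).$$

Let $\tilde x$ be the average of $t=\lceil m/\ell^3\rceil$ independent copies, and put $Z=O\tilde x$. Then

$$E\|Z\|^2\le\|x'\|^2+9m^2\tau^2/t\le11m\ell^3\tau^2.\tag{16}$$

For a remaining index $j$, the variable $Z_j$ is a sum of independent terms of modulus at most $6\nu m\tau/t\le\tau$. If its variance is $v^2$, its centered fourth moment is at most $3v^4+4\tau^2v^2$. By (15), $E|Z_j|^2\ge g^2\tau^2/16$, and so $E|Z_j|^4\le C(E|Z_j|^2)^2$. The Paley–Zygmund inequality gives

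$$P(|Z_j|\ge g\tau/8)\ge c.$$

Define $\mathcal C(\tilde x)=\{j:|Z_j|\ge g\tau/8\}$ if this set has at most $C_1m\ell^3$ elements, and let it be empty otherwise. For a large enough constant $C_1$, Markov's inequality and (16) show that each remaining index lies in $\mathcal C(\tilde x)$ with probability at least $c/2$. By a union bound, there are $O(\ell)$ realizations of $\tilde x$ whose sets $\mathcal C(\tilde x)$ cover all the remaining indices. Together with $\mathcal B_i$, these sets form a *container* with at most $5m\ell^8$ elements. It holds every nonexceptional element of $U_i$.

The description of $U(x)$ has three parts.

1. We list the atoms used at all levels. There are $O(s\ell t)=O(m/\ell)$ of them, which gives $e^{O(m)}$ possibilities.
2. We list the exceptional indices with their levels. This gives at most $(sN+1)^{Cm/\ell}=e^{O(m)}$ possibilities.
3. For every other element, we give its level and its rank within that level's container. This is a subset of size at most $2m$ of a set of size $5sm\ell^8$, which gives $\ell^{O(m)}$ possibilities.

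These data determine the containers and the sets $U_i$ successively. This yields the counting bound.

**Lemma 4 (Approximate Dependencies).** *Let $m\ge\ell^3$, and let $V$ be a subset of size $q-m$ of a regular set. As $x$ ranges over the vectors on $V^c$ satisfying (13), the set $U(x)$ takes at most $\ell^{Cm}$ values.*

### 4.3. Distant supports

For a competitor $T$ of size $q$, write

$$V=K\cap T,\qquad I=K\setminus T,\qquad J=T\setminus K,\qquad m=|I|=|J|.$$

We now exclude competitors with $m>\ell^3$.

By Lemma 3 and Markov's inequality, w.h.p. $K$ is regular, $\|X\|$ and $\|y\|$ are at most $N^{3/2}$, and at most $\ell^2$ lines have $|X_k|\le\ell$. Also, w.h.p. all competitors satisfy

$$\|(\Pi_{K\cup T}-\Pi_V)z\|^2\le6m\ell.\tag{17}$$

Indeed, the left side is a sum of at most $2m$ independent unit exponential variables. It exceeds $6m\ell$ with probability at most $4^mN^{-3m}$, and there are at most $N^{2m}$ competitors at distance $m$.

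On these events, suppose that a regular $T$ with $m>\ell^3$ satisfies $\|\Pi_T^\perp y\|\le\|\Pi_K^\perp y\|$. Then

$$\|(\Pi_{K\cup T}-\Pi_T)y\|\le\|(\Pi_{K\cup T}-\Pi_K)z\|\le\sqrt{6m\ell}.$$

Let $\hat x$ be the least-squares coefficient vector on $T$, and let $x$ be the restriction of $X-\hat x$ to $I\cup J$. We have

$$\Pi_V^\perp Ax=(\Pi_{K\cup T}-\Pi_T)y-(\Pi_{K\cup T}-\Pi_V)z,$$

so $x^HQ_Vx\le24m\ell$. Furthermore, $|\hat x_j|^2\le(\Gamma_T)_{jj}\|y\|^2\le CN^3$. Thus $x$ satisfies (13).

Put $J'=J\cap U(x)$. Since $x_I=X_I$, and the entries of $x$ on $J\setminus J'$ have modulus at most $\ell$,

$$\|\Pi_{V\cup J'}^\perp A_IX_I\|\le\sqrt{24m\ell}+\ell\sqrt m\le2\ell\sqrt m.\tag{18}$$

The triple $(V,I,J')$ belongs to a deterministic family, defined by the following conditions:

- $V$, $I$ and $J'$ are disjoint, $|I|=m$, and $V\cup I$ is regular.
- $I\cup J'$ is one of the sets of Lemma 4 with at most $\ell^2$ elements added.
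- The matrix $W=(Q_{V\cup J'})_{II}$ has trace at least $(g-\nu)m$.

The last condition holds because $Q_{V\cup J'}\succeq Q_T$. For each $V$, the family contains at most $\ell^{Cm}(N+1)^{\ell^2}4^m\le\ell^{C'm}$ pairs $(I,J')$.

Fix a triple in the family and condition on $K=V\cup I$. The eigenvalues of $W$ lie in $[0,1]$, so at least $d=\lceil gm/3\rceil$ of them are at least $g/2$. A sum of $d$ independent unit exponential variables is at most $u$ with probability at most $(eu/d)^d$. The probability of (18) is therefore at most

$$(C\ell^2/\beta)^d\le(C\ell/N)^{gm/3}.$$

Finally, $P(K=V\cup I)=\binom Nq^{-1}$, and the number of sets $V$ is $\binom N{q-m}\le C^m\binom Nq$. The union bound over all triples is

$$\sum_{m>\ell^3}\big(\ell^CN^{-g/3}\big)^m=o(1).$$

Hence the decoder (11) satisfies $|K\setminus\hat K|\le\ell^3$ w.h.p.

### 4.4. Nearby supports

Assume that $K$ is regular, and drop the subscript from $Q_K,\Gamma_K,B_K$. Define

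$$\tilde X=\Gamma A_K^Hy,\qquad\zeta=A^H\Pi_K^\perp z,\qquad\mathcal E(T)=\|\Pi_T^\perp y\|^2-\|\Pi_K^\perp y\|^2.$$

For a vector $x$ supported on $T$, with $x_J=u$, we have the orthogonal decomposition

$$y-Ax=\Pi_K^\perp(z-A_Ju)+A_K(\tilde X-x_K-B_{KJ}u).$$

Here $x_I=0$. Minimizing first over $x_V$ gives

$$\mathcal E(T)=\min_u\Big\{f^H(\Gamma_{II})^{-1}f+u^HQ_{JJ}u-2\operatorname{Re}\zeta_J^Hu\Big\},\qquad f=\tilde X_I-B_{IJ}u.\tag{19}$$

For $m\le\ell^3$, regularity shows that the two quadratic terms sum to $(1+O(m\nu))\,g(\|\tilde X_I\|^2+\|u\|^2)$, uniformly in $u$. Therefore

$$\mathcal E(T)=g\|\tilde X_I\|^2-\frac{\|\zeta_J\|^2}g+O(m\nu)\big(\|\tilde X_I\|^2+\|\zeta_J\|^2\big).\tag{20}$$

Fix $\delta\in(0,1)$. Each $\zeta_j$ is complex Gaussian with variance at most $g+\nu$. Thus, w.h.p., $\max_j|\zeta_j|^2\le(1+\delta)g\ell$.

For $a>0$, let $n(a)$ count the lines $k\in K$ with $g|\tilde X_k|^2\le a\ell$. Given $K$ and $z$, the $\tilde X_k$ are independent and have densities bounded by $1/(\pi\beta)$. So $n(a)$ is stochastically dominated by a binomial variable with parameters $q$ and $a\ell/(g\beta)$. That variable converges in law to a Poisson variable of mean $a\lambda$.

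Take $T=\hat K$. Since $\mathcal E(T)\le0$, equation (20) gives $g\|\tilde X_I\|^2\le3m\ell$. At least half of the lines in $I$ are then counted by $n(6)$. Thus $m\le2n(6)$ w.h.p., and $m$ is bounded in probability.

Fix $m_1$ and suppose that $1\le m\le m_1$. A uniformly chosen set at a given distance from $K$ is itself uniform. By Lemma 3 and a union bound, w.h.p. all $q$-element sets within distance $m_1$ of $K$ are regular. For any $k\in I$ and $j\in J$, the set $T'=(T\setminus j)\cup k$ is therefore a candidate in (11). Applying (20) to $T$ and $T'$ gives

$$0\ge\mathcal E(T)-\mathcal E(T')=g|\tilde X_k|^2-\frac{|\zeta_j|^2}g+O(m_1^2\nu\ell).$$

It follows that $g|\tilde X_k|^2\le(1+2\delta)\ell$ for every $k\in I$, and hence $m\le n(1+2\delta)$. Let $N\to\infty$, then $m_1\to\infty$, and then $\delta\to0$. We obtain

$$\liminf P(|K\setminus\hat K|\le h)\ge F_h(\lambda).$$

Theorem 1 supplies the opposite inequality, and the proof of the following theorem is complete.

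**Theorem 2 (Sufficient Condition).** *Assume (2) and (3), with $\rho>\Omega$ and $0<b<\infty$. For every sequence of sampling patterns with $\mu\le(\ln N)^{-9}$, the number of lines missed by the decoder (11) converges in law to a Poisson variable of mean*

$$\lambda=\frac{\Omega(1-\Omega)}{b(\rho-\Omega)}.$$

*In particular, $P(\hat K\ne K)\to1-e^{-\lambda}$.*

## 5. OPTIMUM SAMPLING DENSITY AND PATTERNS

Fix $P_e\in(0,1)$ and put $\lambda_e=-\ln(1-P_e)$. Let $\rho_N^*$ be the least $p/N$ for which some pattern and decoder have error probability at most $P_e$.

Patterns that meet the hypothesis of Theorem 2 exist for all large $N$ and all $p$. Thus a density with $\lambda<\lambda_e$ suffices. By Theorem 1, applied along subsequences, a density with $\lambda>\lambda_e$ or $\rho<\Omega$ does not. If $b=\infty$, we add noise and use Theorem 2 with an arbitrarily large finite $b$. Solving $\lambda=\lambda_e$ gives the answer to the question of [3].

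**Corollary 1 (Optimum Density).** *Let $q/N\to\Omega\in(0,1)$ and $\beta/(N\ln N)\to b\in[0,\infty]$. If $b\lambda_e>\Omega$, then*

$$\rho_N^*\to\Omega+\frac{\Omega(1-\Omega)}{b\lambda_e}.$$

*If $b\lambda_e<\Omega$, then for large $N$ no pattern achieves $P_e$, even with $p=N$.*

We next ask which patterns fail to be optimal. If $\mu\ge\mu_0>0$, the last assertion of Lemma 2 replaces $\lambda$ by $\kappa\lambda$ in (10). This applies, for example, to consecutive samples and to patterns of bounded period when $\Omega<\rho<1$.

Coherence that vanishes slowly can also be harmful. Let $\rho<1$, and consider a period $L\to\infty$ with $L\le(1-\varepsilon)\ell/\ln(1/\Omega)$ for some fixed $\varepsilon>0$. A given block has exactly one unoccupied frequency with probability

$$(1+o(1))\,L(q/N)^{L-1}(1-q/N).$$

The probability for two given blocks is asymptotic to the square of this. The expected number of such blocks tends to infinity, so by Chebyshev's inequality one exists w.h.p.

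Tell the decoder which is the first such block, and give it the support outside that block. The unoccupied frequency $j$ is uniform among $L$ possibilities. It affects only the component of $y$ in the span of the block, which has covariance $(1+\beta)I-\beta a_ja_j^H$. The density of this component is at most $1/(1-p/N)$ times that of $\mathcal N_c(0,(1+\beta)I)$. Any decoder therefore finds $j$ with probability at most $1/(L(1-p/N))$. These two arguments give the following.

**Theorem 3 (Suboptimal Patterns).** *Assume (2) and (3).*

*(i) Let $\rho>\Omega$ and $0<b<\infty$. If the patterns satisfy $\liminf\mu>0$, there is a $\lambda'>\lambda$ such that every decoder has $\limsup P(|K\setminus\hat K|\le h)\le F_h(\lambda')$ for each fixed $h$.*

*(ii) Let $\rho<1$. If the patterns have period $L\to\infty$ with $L\le(1-\varepsilon)\ln N/\ln(1/\Omega)$ for a fixed $\varepsilon>0$, then $P(\hat K=K)\to0$ for every decoder and every sequence of SNRs.*

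By (i), applied along subsequences, patterns that attain the law of Theorem 2 must have $\mu\to0$. For $N$ a power of two, the patterns in (ii) can have $L$ of order $\ell$ and $\mu=O(\sqrt{\ln\ell/\ell})$. So the exponent 9 in Theorem 2 cannot be replaced by any number below $1/2$. We do not know the best exponent.

A somewhat longer period restores optimality. If $N$ has a divisor $L$ of order $\ell^{19}$, there are patterns of period $L$, at any limiting density, with $\mu=O(\sqrt{\ln L/L})\le\ell^{-9}$. For these patterns, regularity can be tested block by block, and the squared residual in (11) is a sum over blocks. We can enumerate the subsets of each block and enforce the total size $q$ by dynamic programming. This computes (11) in $2^LN^{O(1)}$ arithmetic operations, which is quasi-polynomial in $N$, at every density $\rho>\Omega$.

## 6. QUANTIZATION OF THE SAMPLES

In the marginal-based model of [3], a budget of $R$ bits per symbol of the original sequence is divided among the $p$ samples. The quantization error is treated as white Gaussian noise, with

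$$\beta=2^{RN/p}/\Omega.$$

The statements of this section concern that model.

Fix $\rho\in(\Omega,1]$ and take $p=\lceil\rho N\rceil$. By Theorems 1 and 2 and monotonicity in $\beta$, the least SNR that achieves $P_e$ is asymptotic to $\Omega(1-\Omega)N\ell/((\rho-\Omega)\lambda_e)$. The least rate is therefore

$$R=\rho\log_2\frac{\Omega^2(1-\Omega)\,N\ln N}{(\rho-\Omega)\lambda_e}+o(1).\tag{21}$$

If the density is optimized as well, the least rate is $(\Omega+o(1))\log_2N$. For the upper bound, take $\rho$ arbitrarily close to $\Omega$ in (21). For the lower bound, suppose that $R\le(\Omega-\varepsilon)\log_2N$. Every limiting density $\rho\ge\Omega$ then has $b=0$, and every $\rho<\Omega$ fails at any SNR, so Theorem 1 applies in both cases.

## 7. THE DISTORTION

The distortion bound in [3] charges a large loss to each support error. Under the assumptions of Theorem 2, we show that the errors of (11) do not affect the leading term of the distortion. Let $\hat X$ be the least-squares estimate on $\hat K$.

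By Section 4.4, $m=|K\setminus\hat K|$ is bounded in probability. On the event $m\le m_1$, the minimizer in (19) satisfies $\|u\|^2+\|f\|^2=O(\ell)$ w.h.p. The estimate is given by

$$\hat X_J=u,\qquad\hat X_K=\tilde X-B_{KJ}u-\Gamma_{KI}(\Gamma_{II})^{-1}f.$$

By regularity, the columns of $B$ and $\Gamma$ have squared norm $O(1+N\nu^2)$. Extending $\tilde X$ by zero outside $K$, we obtain $\|\hat X-\tilde X\|^2=o(N)$.

Given $K$, the vector $\tilde X-X_K$ has law $\mathcal N_c(0,\Gamma)$. Its squared norm has mean $q(1/g+O(\nu))$ and variance $\operatorname{tr}\Gamma^2=O(N+N^2\nu^2)$. Chebyshev's inequality, together with $\|X\|^2/(q\beta)\to1$, gives our last statement.

**Corollary 2 (Distortion).** *Under the assumptions of Theorem 2, the output noise-to-signal ratio satisfies*

$$\beta\,\frac{\|\hat X-X\|^2}{\|X\|^2}\to\frac{1-\Omega}{\rho-\Omega}\quad\text{in probability}.$$

This is also the limit for least squares with known support, although the support is estimated incorrectly with limiting probability $1-e^{-\lambda}$.
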